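\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]

\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}

\title{{\bf Lower and upper bounds for separating jumps from volatility with the SIML periodogram}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The initial-noise-adjusted SIML estimator and its bias correction depend on $n$ noisy returns only through their squared sine coefficients. We ask how well any function of these squares can estimate integrated volatility when the price also contains an unknown deterministic path of $r$-variation at most one. The noise is Gaussian with known positive variance. For constant volatility, the minimax error is, up to logarithms, $n^{-1/8}$ for $2/3\le r\le4/3$ and $n^{-(2-r)/(4r)}$ for $4/3\le r<2$. For $2/3\le r\le1$, the same rate holds with bounded deterministic volatility. For $r<2/3$, our upper and lower bounds do not match, but both have exponent $(1-r)/4+O(r^2)$. Keeping the signs of the coefficients gives a polynomially faster rate for every $r\in(0,2)$, and the rate $n^{-1/4}$ for $r<1$.
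\end{abstract}

\section{Introduction}

\subsection{Jumps and microstructure noise: a literature review}

Let $W$ be a Wiener process. Consider a log-price and its noisy observations,
\begin{equation}\label{model}
X_t=\int_0^t\sqrt{c(s)}\,dW_s+Z_t,\qquad Y_i=X_{t_i}+v_i,\qquad t_i=\frac i{n+1},
\end{equation}
for $i=0,\dots,n$. Here $Z$ is the jump component, and the $v_i$ are i.i.d.\ $\mathcal N(0,\nu)$ and independent of $W$. The quantity to be estimated is the integrated volatility $V=\int_0^1c(s)\,ds$.

When $Z=0$ and $\nu>0$, the optimal rate is $n^{-1/4}$; see Gloter and Jacod \cite{GJ} and Rei\ss{} \cite{Reiss}. Jumps are usually removed by operations that are local in time. Examples are truncation \cite{Mancini}, bipower variation of pre-averaged returns \cite{PV}, and truncation of blockwise spectral statistics \cite{BW}. The jump-robust Fourier method of Cuchiero and Teichmann \cite{CT} also treats the individual returns nonlinearly before it transforms them. In the absence of noise, Jacod and Rei\ss{} \cite{JR} obtained the minimax rate $n^{-1/2}\vee(n\log n)^{-(2-r)/2}$ for It\^o semimartingales with jump activity at most $r$. Their lower bound concerns estimators with access to all the data.

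\subsection{The SIML estimator and the sine periodogram}

The separating information maximum likelihood (SIML) method \cite{KSK} works with one global orthogonal transform. Okamoto \cite{Okamoto} studies the version that tolerates the initial noise $v_0$. It is built on the coefficients
\begin{equation}\label{zk}
z_k=\sqrt2\sum_{i=1}^n\sin(\pi kt_i)\,(Y_i-Y_{i-1}),\qquad k=1,\dots,n,
\end{equation}
which also appear in \cite{CC}. We call $(z_1^2,\dots,z_n^2)$ the \emph{sine periodogram}. The estimator of \cite{Okamoto} is $m^{-1}\sum_{k\le m}z_k^2$, and its feasible bias correction subtracts a multiple of $\sum_{k\le n}z_k^2$. For continuous prices, the corrected estimator is shown there to converge at rate $m^{-1/2}$ whenever $m\to\infty$ and $m=o(n^{1/2})$, under moment and Malliavin conditions. This comes arbitrarily close to the optimal rate. The quasi-likelihood estimator of Xiu \cite{Xiu} is a function of the sine periodogram as well.

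When there are jumps, averages of the periodogram respond to them as well as to $V$. A jump does leave a trace, however, because it adds a sinusoid in $k$ to $z_k$. One may therefore hope to extend the results of \cite{Okamoto} to jumps by fitting, trimming or reweighting the periodogram. This is a sparse phase retrieval problem. It differs from the problem studied in \cite{CLM} in that the design is trigonometric and the target is the variance of the Gaussian part. We know of no earlier minimax bounds for it.

\subsection{Limits of periodogram methods under jumps}

We take $c$ and $Z$ deterministic, with $0\le c\le1$ and with $r$-variation of $Z$ at most one. The variance $\nu\ge0$ is fixed and known. The effective number of frequencies is
\[
N=\lfloor\sqrt n\rfloor\quad\text{if }\nu>0,\qquad N=n\quad\text{if }\nu=0.
\]
The table lists our bounds for the minimax error, without logarithmic factors.
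\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|c}
&\multicolumn{2}{c|}{\text{periodogram only}}&\text{signs kept}\\
&\text{lower bound}&\text{upper bound}&\text{upper bound}\\ \hline
0<r<2/3&N^{-(2-r)/(4+2r)}&N^{-(1-r)/2}\wedge N^{-1/4}&N^{-1/2}\\
2/3\le r\le1&N^{-1/4}&N^{-1/4}&N^{-1/2}\\
1<r\le4/3&N^{-1/4}&N^{-1/4}\ (\dagger)&N^{-(2-r)/2}\\
4/3<r<2&N^{-(2-r)/(2r)}&N^{-(2-r)/(2r)}\ (\dagger)&N^{-(2-r)/2}
\end{array}
\]
The lower bounds hold already for constant $c$. The two upper bounds marked $(\dagger)$ are proved only for constant $c$. In particular, with noise and jumps of finite variation, the best rate available from the periodogram is $n^{-1/8}$ instead of $n^{-1/4}$.

The obstruction is related to the initial noise. In the cosine basis of the original SIML method, $v_0$ shifts all low-frequency coefficients by almost the same amount, and the shift is mistaken for volatility. The sine basis removes this effect, and no single jump can restore it. Jumps of size proportional to $1/i$ at the times $t_i$ with $i$ odd do restore it, at only a logarithmic cost in total variation. Such a flat shift is first seen in the fourth moments, which explains the rate $N^{-1/4}$. For small $r$, we imitate the flat shift by few randomly placed jumps. For $r>4/3$, the class is large enough to hide the discrepancy in the fourth moments too.

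The class of paths permits jumps to cluster in time, and our lower bounds use this freedom. They are not claimed for L\'evy jumps. The exact exponent for $r<2/3$ is left open.

\subsection{Organization of the paper}

Section 2 sets up the model and proves the lower bounds. Section 3 gives least squares estimators for time-varying volatility, with and without the signs. Section 4 constructs a sample-splitting estimator for $r>1$, and Section 5 lists the remaining questions.

\section{Lower bounds}

\subsection{Sampling scheme and assumptions}\label{sec:setup}

Fix $r\in(0,2)$ and $\nu\ge0$. In \eqref{model}, let $c:[0,1]\to[0,1]$ be measurable, and let $Z$ be a c\`adl\`ag path with $Z_0=0$ and
\[
\var_r(Z):=\sup_{s_0<\dots<s_p}\sum_{j=1}^p|Z_{s_j}-Z_{s_{j-1}}|^r\le1.
\]
These classes increase with $r$. For a step function and $r\le1$, we have $\var_r(Z)=\sum_s|Z_s-Z_{s-}|^r$. Define
\[
\mathcal R_n(r)=\inf\Bigl\{\eps>0:\ \inf_{\hat V}\sup_{c,Z}\mathbb P(|\hat V-V|>\eps)\le\tfrac14\Bigr\},
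\]
where $\hat V$ ranges over all measurable, possibly randomized, functions of the sine periodogram. Let $\mathcal R_n^0(r)\le\mathcal R_n(r)$ be the same quantity with $c$ restricted to constants. By conditioning, our upper bounds also cover random $(c,Z)$ that lie in the relevant class and are independent of $(W,v)$.

Write $\ell=\log n$, and let $n$ be large. Constants $C$, and those implied by $\lesssim$, depend only on $r$ and $\nu$. The notation $a\lessapprox b$ means $a\le C\ell^Cb$. We write $|\cdot|_p$ for the usual norms of vectors. Products and functions of vectors are taken coordinatewise.

Let $\sS=(\sqrt2\sin(\pi kt_i))_{k,i\le n}$. This matrix is symmetric, satisfies $\sS^2=(n+1)I$, and diagonalizes the covariance of $(v_i-v_{i-1})_i$. Put
\[
\theta_i=Z_{t_i}-Z_{t_{i-1}},\quad f=\sS\theta,\quad c_i=\int_{t_{i-1}}^{t_i}c,\quad b_k=4\nu(n+1)\sin^2\frac{\pi k}{2(n+1)}.
\]
Then
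\begin{equation}\label{law}
z\sim\mathcal N\bigl(f,\ \sS\operatorname{diag}(c_i)\sS+\operatorname{diag}(b_k)\bigr).
\end{equation}
The inequalities $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ give
\begin{equation}\label{bk}
\max_{k\le N}b_k\le C,\qquad 1+b_k\gtrsim1+(k/N)^2,\qquad\sum_{k\le n}(1+b_k)^{-2}\lesssim N.
\end{equation}
We identify $\theta$ with the step function $\sum_{t_i\le t}\theta_i$, whose $r$-variation is at most that of $Z$. For constant $c$, the $z_k$ are independent $\mathcal N(f_k,c+b_k)$, and we denote the law of the periodogram by $P_{f,c}$.

We use the usual reduction to two mixtures. Suppose that two priors on $\theta$ give probability $1-o(1)$ to the class, and are paired with constant volatilities that differ by $\eps$. If the resulting laws of the periodogram are within $1/4$ in total variation, then every test between them has an error probability of at least $3/8$. Hence $\mathcal R_n^0(r)\ge\eps/2$.

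\subsection{Two lemmas on squared Gaussian variables}

Let $p_{u,q}$ be the law of the square of an $\mathcal N(\sqrt u,q)$ variable. The first lemma expresses the well-known degeneracy of a symmetric Gaussian mixture with unknown variance; see, for example, \cite{WY}.

\begin{lemma}\label{lem:hell}
If $c,c'\in[1/2,1]$ and $|f|_\infty,|g|_\infty\le1/2$, then
\[
\TV(P_{f,c},P_{g,c'})\le C\sqrt N\max_k\bigl\{|c+f_k^2-c'-g_k^2|+|f_k^4-g_k^4|\bigr\}.
\]
\end{lemma}

\begin{proof}
For $0\le u\le1/2$, the log-density of $|\mathcal N(\sqrt u,1-u)|$ is, up to a constant,
\[
-\frac12\log(1-u)-\frac{x^2+u}{2(1-u)}+G\Bigl(\frac{x^2u}{(1-u)^2}\Bigr),\qquad G(y)=\log\cosh\sqrt y.
\]
The functions $G'$ and $G''$ are bounded on $[0,\infty)$, and $G'(0)=1/2$. Thus the first $u$-derivative vanishes at $u=0$, and the second is $O(1+x^4)$. The Fisher information is therefore $O(u^2)$.

Put $u=f_k^2$, $u'=g_k^2$, $q=c+b_k$ and $q'=c'+b_k$. Rescale by $u+q$ and integrate the square root of the information. This bounds the Hellinger distance from $p_{u,q}$ to $p_{u',q+u-u'}$ by $C|u^2-u'^2|/(1+b_k)^2$. The distance from the latter law to $p_{u',q'}$ is at most that between the underlying Gaussian laws, which is at most $C|q+u-q'-u'|/(1+b_k)$. Add the squared distances over $k$ and use \eqref{bk}.
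\end{proof}

The second lemma shows that the periodogram is insensitive to a single jump when $f$ is small.

\begin{lemma}\label{lem:match}
There is a constant $c_0>0$ with the following property. Let $c\in[1/2,1]$, let $\phi$ be a column of $\sS$, and suppose that $R(|f|_\infty+R)\le c_0N^{-1/2}$. If two probability laws $\Pi,\tilde\Pi$ on $[-R,R]$ have the same first $L$ moments, then
\[
\TV\Bigl(\int P_{f+\zeta\phi,c}\,\Pi(d\zeta),\int P_{f+\zeta\phi,c}\,\tilde\Pi(d\zeta)\Bigr)\le2^{1-L}.
\]
\end{lemma}

\begin{proof}
The density of $p_{w,1}$ with respect to $p_{0,1}$ is $e^{-w/2}\cosh\sqrt{wx}$. It is an entire function of $w$ with values in $L^2(p_{0,1})$, and a Gaussian integral shows that its squared norm is $\cosh|w|$. It thus defines complex measures with total variation norm $\|p_{w,1}\|\le e^{|w|^2/4}$. Their Laplace transforms are
\[
(1+2t)^{-1/2}\exp\{-wt/(1+2t)\}.
\]
For $w\ge0$, the second factor is the Laplace transform of a compound Poisson law. Hence, for $u\ge0$ and $w\in\mathbb C$, the measure $p_{u+w,1}$ is the convolution of $p_{w,1}$ with a probability law. After rescaling,
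\[
\|p_{u+w,q}\|\le\exp\{|w|^2/(4q^2)\}.
\]
Apply this with $u=f_k^2$, $w=2\zeta f_k\phi_k+\zeta^2\phi_k^2$ and $q=c+b_k$. By \eqref{bk}, if $c_0$ is small, the entire measure-valued function $\zeta\mapsto P_{f+\zeta\phi,c}$ has norm at most $2$ on $|\zeta|\le2R$. By Cauchy's estimates, on $[-R,R]$ it is within $2^{1-L}$ in norm of its Taylor polynomial of degree $L$. That polynomial has the same integral under $\Pi$ and $\tilde\Pi$. Since $\TV$ is half the norm of the difference, the claim follows.
\end{proof}

\subsection{Jumps with a flat sine transform}

Write $\|f\|_*=|\sS^{-1}f|_1$ for the total variation of the step function with transform $f$. Let $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:wiener}
The entries of $\sS^{-1}\one$ are nonnegative, and
\[
\|\one\|_*\le1+\ell,\qquad\|f\|_*\le\sqrt n\,|f|_\infty,\qquad\|fg\|_*\le2(1+\ell)\|f\|_*\|g\|_*.
\]
\end{lemma}

\begin{proof}
Summing the sines shows that $(\sS^{-1}\one)_i$ is zero for even $i$, and is $\frac{\sqrt2}{n+1}\cot\frac{\pi i}{2(n+1)}\le1/i$ for odd $i$. The second inequality follows from Cauchy--Schwarz and $\sS^2=(n+1)I$. A product of three sines is an average of four signed sines, and for every integer $i$ the vector $(\sqrt2\sin\frac{\pi ki}{n+1})_k$ is zero or, up to sign, a column of $\sS$. Hence $\|fgh\|_*\le2\|f\|_*\|g\|_*\|h\|_*$. Take $h=\one$.
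\end{proof}

\begin{prop}\label{prop:flat}
For $r\ge1$, we have $\mathcal R_n^0(r)\gtrsim N^{-1/4}$.
\end{prop}

\begin{proof}
Let $\eps$ be a small multiple of $N^{-1/4}$. Lemma \ref{lem:hell} gives
\[
\TV(P_{0,1},P_{\sqrt\eps\one,1-\eps})\le C\sqrt N\eps^2\le1/4.
\]
The second path has total variation at most $\sqrt\eps(1+\ell)$, which tends to zero.
\end{proof}

\subsection{Jumps of low activity}

For small $r$, the path in Proposition \ref{prop:flat} has too many jumps. We replace it by a sparse random path, using moment matching as in \cite{LNS}. Under both hypotheses we also add a common, nearly flat background, which reduces the size of the perturbation needed to raise $f^2$ by a constant. The background is built by Maurey's sampling method \cite{Pisier}.

\begin{prop}\label{prop:low}
For $0<r\le2/3$, we have $\mathcal R_n^0(r)\ge\ell^{-C}N^{-(2-r)/(4+2r)}$.
\end{prop}

\begin{proof}
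Put $L=\lceil2\log_2n\rceil$ and
\[
\tau=N^{-1/2},\quad\eps=\tau^{\frac{2-r}{2+r}},\quad\rho=\frac\tau\eps,\quad R=\frac\tau{\sqrt\rho}=\sqrt{\tau\eps},\quad\eta=\rho^{\frac r{4(1-r)}}.
\]
Then $\tau\le R\le\eps\le\sqrt\tau\le\rho\le1$, and
\begin{equation}\label{powers}
\rho^{r/2}\eta^{-2(1-r)}=1,\qquad\frac{\eps R^{r-1}}{\sqrt\rho}=1,\qquad
\Bigl(\frac{\eps^2\eta}{\tau\sqrt\rho}\Bigr)^2=\tau^{\frac{(2-3r)^2}{(1-r)(2+r)}}\le1.
\end{equation}
All jumps will be multiplied by $\omega=\ell^{-D}$, with $D$ chosen last. The powers of $\ell$ hidden in $\lessapprox$ do not depend on $D$.

\smallskip\noindent\emph{Step 1: the background.}
Draw $s=\lceil C\ell^3\eta^{-2}\rceil$ indices independently, with probabilities proportional to $\sS^{-1}\one$, and put a jump $\|\one\|_*/s$ at each. The expected transform is $\one$. By Hoeffding's inequality and a union bound, some realization $\theta^*$, with $w=\sS\theta^*$, satisfies
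\begin{equation}\label{background}
|w-\one|_\infty\le\eta,\qquad\|w\|_*\le1+\ell,\qquad\sum_i|\sqrt\rho\,\theta_i^*|^r\lessapprox\rho^{r/2}s^{1-r}\lessapprox1.
\end{equation}
Define $F^0=\sqrt\rho\,w$ and $F^1=\sqrt{\rho w^2+\eps}$. Then
\[
F^1-F^0=\frac\eps{\sqrt\rho}\Psi(w-\one),\qquad\Psi(x)=\frac1{\sqrt{(1+x)^2+\eps/\rho}+1+x}.
\]
The function $\Psi$ is analytic and bounded by $4/3$ on $|x|\le1/4$. Since $\eta$ is a negative power of $N$, a Taylor polynomial of fixed degree, with bounded coefficients, approximates $\Psi$ within $1/n$ on $[-\eta,\eta]$. Apply Lemma \ref{lem:wiener} to this polynomial and to the remainder. For $\gamma=\sS^{-1}(F^1-F^0)$ we obtain
\begin{equation}\label{gamma}
|\gamma|_1\lessapprox\eps/\sqrt\rho.
\end{equation}

\smallskip\noindent\emph{Step 2: the priors.}
We define random variables $\xi_i,\tilde\xi_i$, all independent. If $|\gamma_i|>R/(4L)$, let $\xi_i=\tilde\xi_i=0$. Otherwise, Bernstein's inequality for polynomials $P$ of degree at most $L$ gives
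\[
|P(-\gamma_i)-P(0)|\le\frac{2L|\gamma_i|}R\sup_{[-R,R]}|P|.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu_i$ on $[-R,R]$ with $\|\mu_i\|\le2L|\gamma_i|/R$ and $\int P\,d\mu_i=P(-\gamma_i)-P(0)$ for all such $P$. Let $\Lambda_i$ be the sum of $|\mu_i|$ and its reflection. Its mass is $\kappa_i\le4L|\gamma_i|/R\le1$. Let
\[
\xi_i\sim(1-\kappa_i)\delta_0+\Lambda_i,\qquad\tilde\xi_i\sim(1-\kappa_i)(\delta_{-\gamma_i}-\mu_i)+\Lambda_i.
\]
These are centered probability laws on $[-R,R]$ with the same first $L$ moments. Each of $\xi_i$ and $\gamma_i+\tilde\xi_i$ vanishes with probability at least $1-\kappa_i$. The indices with $|\gamma_i|>R/(4L)$ satisfy $|\gamma_i|^r\le(R/4L)^{r-1}|\gamma_i|$. By \eqref{powers} and \eqref{gamma},
\begin{equation}\label{cost}
\E\sum_i\bigl(|\xi_i|^r+|\gamma_i+\tilde\xi_i|^r\bigr)\lessapprox R^{r-1}|\gamma|_1\lessapprox1.
\end{equation}
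With $\chi=\sqrt{1+\eps/\rho}\le\sqrt2$, consider three mixture laws of the periodogram:
\begin{align*}
Q_0:&\quad\theta=\omega(\sqrt\rho\,\theta^*+\chi\xi),&c&=1,\\
Q_*:&\quad\theta=\omega(\sqrt\rho\,\theta^*+\gamma+\xi),&c&=1-\omega^2\eps,\\
Q_1:&\quad\theta=\omega(\sqrt\rho\,\theta^*+\gamma+\tilde\xi),&c&=1-\omega^2\eps.
\end{align*}
By \eqref{background} and \eqref{cost}, the priors of $Q_0$ and $Q_1$ satisfy $\E\var_r(Z)\lessapprox\omega^r$. For large $D$ they give probability $1-o(1)$ to the class. The law $Q_*$ serves only for comparison.

\smallskip\noindent\emph{Step 3: $Q_*$ is close to $Q_1$.}
We have $\sum_i\E\xi_i^2\le4LR|\gamma|_1\lessapprox\eps^2$ and $R\le\eps$. Let $\xi'$ be obtained by any fixed choice of $\xi_i$, $\tilde\xi_i$ or $0$ in each coordinate. Bernstein's inequality for independent sums gives
\begin{equation}\label{small}
|\sS\xi'|_\infty\lessapprox\eps\quad\text{with probability at least }1-n^{-2}.
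\end{equation}
Replace $\xi_i$ by $\tilde\xi_i$ one index at a time, and condition on the other coordinates. Outside an event of probability $n^{-2}$, the transform without the $i$th random term is $f=\omega(F^1+\sS\xi')$ with $|f|_\infty\lessapprox\omega\sqrt\rho$. Then
\[
\omega R\,(|f|_\infty+\omega R)\lessapprox\omega^2\tau.
\]
For large $D$, Lemma \ref{lem:match} applies with radius $\omega R$. It follows that $\TV(Q_*,Q_1)\le n(n^{-2}+2^{1-L})\to0$.

\smallskip\noindent\emph{Step 4: $Q_0$ is close to $Q_*$.}
Use the same $\xi$ in both mixtures, and condition on a value for which $h=\sS\xi$ satisfies \eqref{small}. The two transforms are $f=\omega(F^0+\chi h)$ and $g=\omega(F^1+h)$. Coordinatewise,
\[
|F^1-\chi F^0|=\frac{\eps|1-w^2|}{F^1+\chi F^0}\lesssim\frac{\eps\eta}{\sqrt\rho}.
\]
Using the last relation in \eqref{powers}, and $\eps^3/\rho=\eps^4/\tau\le\tau$, we get
\[
|g^2-\omega^2\eps-f^2|=\omega^2\Bigl|2(F^1-\chi F^0)h-\frac\eps\rho h^2\Bigr|
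\lessapprox\omega^2\Bigl(\frac{\eps^2\eta}{\sqrt\rho}+\frac{\eps^3}\rho\Bigr)\le2\omega^2\tau.
\]
In particular $|g^2-f^2|\lessapprox\omega^2\eps$. Since $f^2+g^2\lessapprox\omega^2\rho$, also $|g^4-f^4|\lessapprox\omega^4\tau$. Lemma \ref{lem:hell} now gives $\TV(Q_0,Q_*)\lessapprox\omega^2+n^{-2}$, which tends to zero for large $D$.

Thus $\TV(Q_0,Q_1)\to0$, and $\mathcal R_n^0(r)\ge\omega^2\eps/2$.
\end{proof}

\subsection{Jumps of high activity}

We now keep the flat transform and alter a small random set of its coordinates. The alterations are defined by truncating a Fourier transform. This device is used in \cite{JR} for returns, and here it is applied to the coefficients $z_k$.

\begin{prop}\label{prop:high}
For $1<r<2$, we have $\mathcal R_n^0(r)\ge\frac12\ell^{-2}N^{-(2-r)/(2r)}$.
\end{prop}

\begin{proof}
Put $\eps=\ell^{-2}N^{1/2-1/r}$, $q_k=1-\eps+b_k$ and $T_k=\ell/\sqrt{q_k}$, so that $\eps T_k^2\le1$. Fix a smooth even function $\psi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define a real signed measure $\mu_k$ by
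\[
\hat\mu_k(t)=\bigl\{\cos(\sqrt\eps\,t)e^{\eps t^2/2}-1\bigr\}\psi(t/T_k).
\]
The entire function $e^{y^2/2}\cos y-1$ vanishes to order four at zero. Thus $t\mapsto\hat\mu_k(T_kt)$ and its first four derivatives are $O(\eps^2T_k^4)$. By Fourier inversion, the density of $\mu_k$ is $O(\eps^2T_k^5(1+T_k|x|)^{-4})$. Since $\hat\mu_k(0)=0$, the positive and negative parts $\mu_k^\pm$ have a common mass $\kappa_k$, and
\begin{equation}\label{mumom}
\kappa_k\lesssim\eps^2T_k^4,\qquad\int x^2\,d|\mu_k|\lesssim\eps^2T_k^2.
\end{equation}
Let the $f_k$ be independent, with
\begin{align*}
Q_0:&\quad f_k\sim(\delta_0+\mu_k^+)/(1+\kappa_k),&c&=1,\\
Q_1:&\quad f_k\sim\bigl(\delta_{\sqrt\eps}+\mu_k^-*\mathcal N(0,\eps)\bigr)/(1+\kappa_k),&c&=1-\eps.
\end{align*}
The law of $z_k^2$ does not change when $\delta_{\sqrt\eps}$ is replaced by $(\delta_{\sqrt\eps}+\delta_{-\sqrt\eps})/2$. After this replacement, the two characteristic functions of $z_k$ differ by
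\[
(1+\kappa_k)^{-1}\{1-\psi(t/T_k)\}\{\cos(\sqrt\eps\,t)-e^{-\eps t^2/2}\}e^{-q_kt^2/2}.
\]
In the variable $y=\sqrt{q_k}\,t$, this function vanishes for $|y|\le\ell$, and both it and its derivative are $O(e^{-y^2/4})$. The inequality $\|p\|_{L^1}\lesssim\|\hat p\|_{L^2}+\|\hat p'\|_{L^2}$, applied in each coordinate, gives $\TV(Q_0,Q_1)\lesssim ne^{-\ell^2/4}\to0$.

It remains to bound the variation. Put $h=f$ under $Q_0$, and $h=f-\sqrt\eps\one$ under $Q_1$. By \eqref{mumom} and \eqref{bk},
\[
\E h_k^2\lesssim\eps^2T_k^2\lesssim\eps^2\ell^2\min(1,N^2/k^2).
\]
For dyadic $M$, let $h^M$ be the restriction of $h$ to $M\le k<2M$, and let $Z^M$ be the corresponding step function. Summing the sines gives $Z^M_{t_j}=\mathrm{const}-P(\frac{j+1/2}{n+1})$, where
\[
P(t)=\sum_k\frac{h_k^M\cos(\pi kt)}{\sqrt2(n+1)\sin\frac{\pi k}{2(n+1)}}.
\]
The function $H=M|P|+|P'|$ satisfies $\|H\|_{L^2[0,1]}\lesssim|h^M|_2$.

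Divide $[0,1]$ into $M$ equal cells $I$. In any partition, the increments inside $I$ contribute at most $(\int_I|P'|)^r$, and each cell contains endpoints of at most two other increments. Since $\sup_I|P|\le\int_IH$,
\[
\var_r(Z^M)\lesssim\sum_I\Bigl(\int_IH\Bigr)^r\le M^{1-r}\|H\|_{L^2}^r.
\]
The functional $\var_r^{1/r}$ is a seminorm, so under either prior
\begin{align*}
\E\var_r(Z)^{1/r}&\lesssim\sqrt\eps\,\ell+\eps\ell\sum_{M}M^{1/r-1/2}\min(1,N/M)\\
&\lesssim\sqrt\eps\,\ell+\eps\ell N^{1/r-1/2}\longrightarrow0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
In the setting of Section \ref{sec:setup},
\[
\mathcal R_n(r)\ge\mathcal R_n^0(r)\ge\ell^{-C}N^{-\beta(r)},\qquad
\beta(r)=\begin{cases}(2-r)/(4+2r),&0<r\le2/3,\\ 1/4,&2/3\le r\le4/3,\\ (2-r)/(2r),&4/3\le r<2.\end{cases}
\]
\end{theorem}

\begin{proof}
The first and last cases are Propositions \ref{prop:low} and \ref{prop:high}. The middle case follows from $r=2/3$, because the classes increase with $r$.
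\end{proof}

\section{Upper bounds for time-varying volatility}

\subsection{Statement of the bounds}

Put $e_n=(\ell/N)^{1-r/2}$.

\begin{theorem}[Least squares estimators]\label{thm:upper}
In the setting of Section \ref{sec:setup}, the following hold.
\begin{enumerate}[(a)]
\item For $0<r<2$, we have $\mathcal R_n(r)\lesssim N^{-1/4}+\sqrt{e_n}$.
\item For $0<r<1$, we have $\mathcal R_n(r)\lesssim(\ell/N)^{(1-r)/2}$.
\item For $0<r<2$, there is a function of the signed coefficients $z_1,\dots,z_N$ whose error is $O_p(N^{-1/2}+e_n)$, uniformly in $(c,Z)$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. From now on only the frequencies $k\le N$ are used. We write $\av_B$ for the average over $k\in B$, and put $\langle f,g\rangle=N^{-1}\sum_{k\le N}f_kg_k$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathcal F_r\subset\mathbb R^N$ be the set of transforms of paths in the class.

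\subsection{Approximation of the jump component}

Extend the step function $Z$ by constants to $\mathbb R$, and put
\[
D(t)=Z_{t+1/(2N)}-Z_{t-1/(2N)}.
\]
This function is supported in $[-1/2,3/2]$. Integrating jump by jump gives $f=\mathsf TD$, where
\[
(\mathsf TD)_k=a_kN\int D(t)\sin(\pi kt)\,dt,\qquad a_k=\sqrt2\,\frac{\pi k/(2N)}{\sin(\pi k/(2N))}\le C.
\]
For every $t$ we have $\sum_{j\in\mathbb Z}|D(t+j/N)|^r\le1$. Together with Bessel's inequality, this yields
\begin{equation}\label{D}
|D|\le1,\qquad N\int|D|^r\le1,\qquad\|\mathsf TD\|^2\lesssim N\int D^2.
\end{equation}
The last bound holds for any function supported in $[-1/2,3/2]$.

\begin{lemma}\label{lem:net2}
There is a set $\mathcal N_2\subset\mathcal F_r$ with $\log|\mathcal N_2|\lesssim Ne_n$ such that $\min_{g\in\mathcal N_2}\|f-g\|^2\lesssim e_n$ for every $f\in\mathcal F_r$.
\end{lemma}

\begin{proof}
Let $s=\lceil(N/\ell)^{r/2}\rceil$. Let the step function $Z'$ start at zero and be reset to $Z$ whenever the two differ by more than $s^{-1/r}$. It has at most $s$ jumps, and $\var_r(Z')\le1$. The associated function $D'$ satisfies $|D-D'|\le2s^{-1/r}$ and $N\int|D-D'|^r\le C$. By \eqref{D}, $\|f-\mathsf TD'\|^2\lesssim s^{1-2/r}\le e_n$.

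Round the jumps of $Z'$ to multiples of $n^{-2}$. This changes the transform by $O(1/n)$ and leaves at most $e^{Cs\ell}$ candidates. Finally, replace each candidate that occurs by one element of $\mathcal F_r$ that it approximates.
\end{proof}

\subsection{Concentration and a moment identity}

Cosine statistics are a standard way to limit the influence of jumps \cite{JT}. Since they are even, they can be computed from the periodogram. Define
\begin{gather*}
U_k=e^{b_k/2}\cos z_k,\qquad U_k'=e^{2b_k}\cos2z_k,\\
\alpha=e^{-V/2}\in[1/2,1],\qquad m=\alpha\cos f,\qquad m'=\alpha^4\cos2f.
\end{gather*}
For constant $c$, the means of $U$ and $U'$ are exactly $m$ and $m'$.

\begin{lemma}\label{lem:conc}
Let $(y,\bar y)$ be one of $(U,m)$, $(U',m')$ and $(z,f)$. For fixed $\phi\in\mathbb R^N$ and $x\ge1$,
\begin{equation}\label{conc}
\mathbb P\bigl(|\langle y-\bar y,\phi\rangle|>C\|\phi\|\sqrt{x/N}\bigr)\le2e^{-x}.
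\end{equation}
Let $\mathcal M$ be a fixed set with $\log|\mathcal M|\lesssim Ne_n$ and $\min_{\mu\in\mathcal M}\|\mu-\bar y\|^2\lesssim e_n$. If $\hat\mu$ minimizes $\|y-\mu\|$ over $\mathcal M$, then, with probability tending to one uniformly,
\begin{equation}\label{LS}
\|\hat\mu-\bar y\|^2+\bigl|\,\|y-\hat\mu\|^2-\|y-\bar y\|^2\bigr|\lesssim e_n.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{law}, $z_k$ has variance $b_k+V_k$, where $V_k=\sum_ic_i\{1-\cos(2\pi kt_i)\}$. We have $0\le c_i\le1/(n+1)$ and $\sum_ic_i=V+O(1/n)$. The discrete Parseval identity therefore gives
\begin{equation}\label{Vk}
\sum_{k\le N}(V_k-V)^2\le C.
\end{equation}
Hence $\|\E y-\bar y\|\lesssim N^{-1/2}$. The covariance of $(z_k)_{k\le N}$ has bounded operator norm, and $y_k$ is a $C$-Lipschitz function of $z_k$. Gaussian concentration proves \eqref{conc}.

By a union bound, with probability tending to one, $|\langle y-\bar y,\mu-\bar y\rangle|\lesssim\sqrt{e_n}\|\mu-\bar y\|$ for all $\mu\in\mathcal M$. On this event,
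\[
\tfrac12\|\mu-\bar y\|^2-Ce_n\le\|y-\mu\|^2-\|y-\bar y\|^2\le2\|\mu-\bar y\|^2+Ce_n.
\]
Minimizing over $\mu$ gives \eqref{LS}.
\end{proof}

For $x\ge0$, put $\Gamma(x,y)=x+\sqrt{(x^2-y)_+}$. This function is nondecreasing in $x$ and nonincreasing in $y$.

\begin{lemma}\label{lem:identity}
For a nonempty set $B$, let $M_B=\av_Bm^2$, $M_B'=\av_Bm'$ and $d_B=\alpha^2\av_B\sin^2f$. Then $\Gamma(M_B,M_B')=\alpha^2$. If $x\ge0$ and $|x-M_B|+|y-M_B'|\le\eta\le1$, then
\[
|\Gamma(x,y)-\alpha^2|\lesssim\min(\sqrt\eta,\ \eta/d_B).
\]
\end{lemma}

\begin{proof}
We have $d_B=\alpha^2-M_B\in[0,1]$ and $m'=2\alpha^2m^2-\alpha^4$. Hence $M_B^2-M_B'=d_B^2$, which proves the identity. Also $(x^2-y)_+=d_B^2+O(\eta)$, and taking square roots gives the bound.
\end{proof}

An estimator of $\alpha$ or $\alpha^2$ gives an estimator of $V$ with the same order of error, after projection onto $[1/4,1]$ and taking logarithms.

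\subsection{Completion of the proof}

Let $\mathcal G$ be an equally spaced grid of $n+1$ points in $[1/2,1]$. Let $\hat m=\hat\alpha\cos\hat f$ minimize $\|U-a\cos g\|$ over $a\in\mathcal G$ and $g\in\mathcal N_2$. By Lemma \ref{lem:net2}, the bound \eqref{LS} applies.

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Take $B=\{1,\dots,N\}$. By \eqref{LS} and \eqref{conc},
\begin{align*}
\hat M:=\|U\|^2-\|U-\hat m\|^2&=\|m\|^2+2\langle U-m,m\rangle+O_p(e_n)\\
&=M_B+O_p(N^{-1/2}+e_n),
\end{align*}
and $\av_BU'=M_B'+O_p(N^{-1/2})$. Apply Lemma \ref{lem:identity} to $\Gamma(\hat M_+,\av_BU')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Here we use that sines vanish at frequency zero. Extend $f$ and $\hat f$ to all $k\in\mathbb Z$ by their sine sums, and let $w_k=\hat\alpha\cos\hat f_k-\alpha\cos f_k$. This sequence is even, and $w_0=\hat\alpha-\alpha$.

For exponential sums $\sum_j\gamma_je^{i\lambda_jk}$, the quantity $\sum_j|\gamma_j|^r$ is subadditive and submultiplicative, because $r<1$. It is at most $2$ for $f$ and for $\hat f$. The power series of the cosine thus gives $w_k=\sum_j\gamma_je^{i\lambda_jk}$ with $\sum_j|\gamma_j|^r\le C$.

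Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Put
\[
K(t)=\sum_k\psi(k/N)e^{-ikt},\qquad F(t)=\sum_k\psi(k/N)w_ke^{-ikt}=\sum_j\gamma_jK(t-\lambda_j).
\]
Repeated summation by parts gives $|K(t)|\lesssim N(1+N|t|)^{-2/r}$ for $|t|\le\pi$. Integrating over a period, we get $\int|F|^r\lesssim N^{r-1}$. On the event \eqref{LS}, Parseval's identity gives $\int|F|^2\lesssim1+Ne_n\lesssim Ne_n$. By H\"older's inequality,
\[
|\hat\alpha-\alpha|\le\int|F|\le\Bigl(\int|F|^r\Bigr)^{\frac1{2-r}}\Bigl(\int|F|^2\Bigr)^{\frac{1-r}{2-r}}\lesssim e_n^{\frac{1-r}{2-r}}=(\ell/N)^{\frac{1-r}2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Take $\hat V=\min_{g\in\mathcal N_2}\|z-g\|^2-N^{-1}\sum_{k\le N}b_k$. By \eqref{LS}, it differs by $O_p(e_n)$ from $\|z-f\|^2-N^{-1}\sum_{k\le N}b_k$. The latter has mean $V+O(N^{-1/2})$ by \eqref{Vk}. Its variance is $O(1/N)$, since the covariance of $(z_k)_{k\le N}$ has bounded norm.
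\end{proof}

\section{A sample-splitting estimator for infinite variation}

For $r>1$, Theorem \ref{thm:upper}(a) does not reach the lower bound. We close this gap for constant volatility. One half of the frequencies is used to find sets on which $m$ is nearly constant, and Lemma \ref{lem:identity} is applied to the other half. Throughout this section, $1<r<2$ and
\[
\eps=\ell^2N^{-\beta(r)},\qquad\text{so that}\qquad N\eps^4=\ell^8\max(1,N^{3-4/r}).
\]

\subsection{Approximation in the fourth mean}

The proof of the next lemma uses Maurey's method in the supremum norm, as in \cite{RV}.

\begin{lemma}\label{lem:net4}
There is a set $\mathcal N_4\subset\mathbb R^N$ with $\log|\mathcal N_4|\le N\eps^2$ such that every $f\in\mathcal F_r$ has an approximant $f^\circ\in\mathcal N_4$ with $\sum_{k\le N}(f_k-f_k^\circ)^4\le N\eps^2$.
\end{lemma}

\begin{proof}
Let $y$ run through $1,1/2,1/4,\dots$, stopping at the first value with $y\le N^{-1/r}$. Split $D$ into the $O(\ell)$ layers $D_y=D\,1_{\{y/2<|D|\le y\}}$, where the last layer is $D\,1_{\{|D|\le y\}}$. By \eqref{D}, and since $N\le y^{-r}$ in the last layer,
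\[
N\int|D_y|\le Cy^{1-r},\qquad\|\mathsf TD_y\|^2\lesssim y^{2-r}.
\]
The first bound represents $g=\mathsf TD_y$ as the mean of a random vector $\pm Cy^{1-r}(a_k\sin\pi kt)_k$, with random sign and random $t$. Any unused probability is put at $t=0$.

Let $H^2=c_1\eps^2\ell^{-4}y^{r-2}$, with $c_1>0$ small. By Hoeffding's inequality and a union bound, some average of
\[
s=\lceil C\ell y^{2-2r}/H^2\rceil\lesssim1+\ell^5y^{4-3r}\eps^{-2}\lesssim N\eps^2\ell^{-3}
\]
such vectors is within $H/2$ of $g$ in the supremum norm. Rounding the points $t$ to a grid of mesh $n^{-C}$ gives $\tilde g$ with $|\tilde g-g|_\infty\le H$, among at most $e^{Cs\ell}$ candidates.

Put $g^\circ=\operatorname{sgn}(\tilde g)(|\tilde g|-H)_+$. Then $|g^\circ-g|\le\min(|g|,2H)$ in each coordinate, and so
\[
N^{-1}\sum_k(g_k^\circ-g_k)^4\le4H^2\|g\|^2\le Cc_1\eps^2\ell^{-4}.
\]
Let $f^\circ$ be the sum of the $g^\circ$ over the layers. For small $c_1$, Minkowski's inequality gives the required error. The number of possible sums has logarithm $O(N\eps^2/\ell)$.
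\end{proof}

\subsection{Construction of the estimator}

Fix a map $f\mapsto f^\circ$ as in Lemma \ref{lem:net4}, and a finite set $\mathcal F'\subset\mathcal F_r$ that is $1/n$-dense in the supremum norm. Divide $[0,\pi]$ into $J=\lceil\eps^{-1/2}\rceil$ equal intervals $I_1,\dots,I_J$. For $g\in\mathcal N_4$, let
\[
K_j(g)=\{k\le N:\ \arccos(\cos g_k)\in I_j\}.
\]
Denote the family of all these sets by $\mathcal K$. Let $\Phi$ consist of the nonzero vectors $(\cos g-\cos g')1_K$ with $g,g'\in\mathcal N_4$ and $K\in\mathcal K$. Both families have at most $e^{CN\eps^2}$ members.

Form a training set $T$ by including each $k\le N$ independently with probability $1/2$. Put $\tilde U_k=2U_k1_{\{k\in T\}}$. For every $a\in\mathcal G$, let $\hat f^a$ minimize
\begin{equation}\label{crit}
\max_{\phi\in\Phi}\frac1{|\phi|_2}\Bigl|\sum_k\phi_k(\tilde U_k-a\cos g_k)\Bigr|
\end{equation}
over $g\in\mathcal F'$. Let $\mathcal B$ be the family of nonempty sets $K_j((\hat f^a)^\circ)\setminus T$, with $a\in\mathcal G$ and $j\le J$. For a sufficiently large constant $C_0$, put $\eta_B=C_0\sqrt{\ell/|B|}$ and
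\begin{equation}\label{final}
\hat\Gamma=\max_{B\in\mathcal B}\Gamma_B,\qquad
\Gamma_B=\Gamma\Bigl(\bigl((\av_BU)^2-\eta_B\bigr)_+,\ \av_BU'+\eta_B\Bigr).
\end{equation}
If $\mathcal B$ is empty, set $\hat\Gamma=1$.

\subsection{Rate of convergence}

\begin{theorem}[Upper bound for infinite variation]\label{thm:split}
Let $1<r<2$ and let $c$ be constant. Then $|\hat\Gamma-e^{-V}|\le C\eps$ with probability tending to one, uniformly in $(c,Z)$. Consequently $\mathcal R_n^0(r)\lesssim\ell^2N^{-\beta(r)}$.
\end{theorem}

\begin{proof}
All events used below have probability tending to one uniformly.

\smallskip\noindent\emph{Step 1: no set overestimates.}
The family $\mathcal B$ has at most $n^2$ members, and is determined by $T$ and $(z_k^2)_{k\in T}$. Since $c$ is constant, the other coordinates are conditionally independent with their original laws. Hoeffding's inequality gives
\begin{equation}\label{test}
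|(\av_BU)^2-(\av_Bm)^2|\le\eta_B,\qquad|\av_BU'-M_B'|\le\eta_B
\end{equation}
for all $B\in\mathcal B$. Now $(\av_Bm)^2\le M_B$, so the monotonicity of $\Gamma$ implies $\hat\Gamma\le\alpha^2$. It remains to find one $B$ with $\Gamma_B\ge\alpha^2-C\eps$.

\smallskip\noindent\emph{Step 2: the fit.}
Let $a\in\mathcal G$ be nearest to $\alpha$, and write $\hat f=\hat f^a$. The $\tilde U_k$ are independent and bounded, with means $m_k$. By Hoeffding's inequality and a union bound over $\Phi$,
\[
\Bigl|\sum_k\phi_k(\tilde U_k-m_k)\Bigr|\lesssim\sqrt N\eps|\phi|_2\qquad(\phi\in\Phi).
\]
Thus \eqref{crit} is $O(\sqrt N\eps)$ at the point of $\mathcal F'$ nearest to $f$, and hence at $\hat f$. It follows that $|\sum_k\phi_k(\cos f_k-\cos\hat f_k)|\lesssim\sqrt N\eps|\phi|_2$ for all $\phi\in\Phi$.

Put $p=\cos f-\cos f^\circ$ and $\hat p=\cos\hat f-\cos\hat f^\circ$. Take $\phi=(\cos f^\circ-\cos\hat f^\circ)1_K$ and apply Cauchy--Schwarz. For every nonempty $K\in\mathcal K$ we obtain
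\begin{equation}\label{fit}
\av_K(\cos f^\circ-\cos\hat f^\circ)^2\lesssim N\eps^2/|K|+\av_K(p^2+\hat p^2).
\end{equation}

\smallskip\noindent\emph{Step 3: a set on which $m$ is nearly constant.}
Write $h=f-f^\circ$, $\hat h=\hat f-\hat f^\circ$ and $j_*=\min(j,J+1-j)$. The sets $K_j(\hat f^\circ)$ partition $\{1,\dots,N\}$. Those of size less than $N/(8j_*^2)$ cover at most $\pi^2N/24<N/2$ points. Those on which the average of $h^4+\hat h^4$ exceeds $4\eps^2$ cover at most $N/2$ points. So some $K=K_j(\hat f^\circ)$ satisfies
\begin{equation}\label{good}
|K|\ge\frac{N\eps}{8\lambda},\qquad\av_K(h^4+\hat h^4)\le4\eps^2,\qquad\text{where }\lambda=j_*^2\eps\in[\eps,C].
\end{equation}
Let $x$ be the midpoint of $I_j$. Then $\sin^2x\asymp\lambda$, and on $K$ we have
\[
\sin^2\hat f^\circ\lesssim\lambda,\qquad(\cos\hat f^\circ-\cos x)^2\lesssim\lambda\eps.
\]
Taylor's formula gives $\hat p^2\lesssim\hat h^2\sin^2\hat f^\circ+\hat h^4$ and $p^2\lesssim h^2\sin^2f+h^4$. Moreover,
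\begin{equation}\label{sin}
|\sin^2f-\sin^2x|\le2|\cos f-\cos x|.
\end{equation}
Set $Q=\av_K(\cos f-\cos x)^2$. Cauchy--Schwarz and \eqref{good} yield
\[
\av_K\hat p^2\lesssim\lambda\eps,\qquad\av_Kp^2\lesssim\lambda\eps+\eps\sqrt Q.
\]
Now write
\[
\cos f-\cos x=p+(\cos f^\circ-\cos\hat f^\circ)+(\cos\hat f^\circ-\cos x)
\]
and use \eqref{fit}. This gives $Q\lesssim\lambda\eps+\eps\sqrt Q$, and therefore $Q\lesssim\lambda\eps$.

\smallskip\noindent\emph{Step 4: the held-out part of this set.}
By \eqref{good}, $|K|\gtrsim N\eps$, whereas $\log|\mathcal K|\lesssim N\eps^2$. Hoeffding's inequality and a union bound over the sets of this size show that $B=K\setminus T$ has $|B|\ge|K|/4$. Since $\ell/N\le\eps^4\le\lambda\eps^3$,
\[
0\le M_B-(\av_Bm)^2\le4Q\lesssim\lambda\eps,\qquad\eta_B\lesssim\sqrt{\frac{\ell\lambda}{N\eps}}\le\lambda\eps.
\]
Averaging \eqref{sin} over $B$ gives $\lambda\lesssim d_B+\sqrt{\lambda\eps}$, so $\lambda\lesssim d_B+\eps$. By \eqref{test}, the two arguments of $\Gamma$ in \eqref{final} are thus within $C\eps(d_B+\eps)$ of $M_B$ and $M_B'$. Apply Lemma \ref{lem:identity}, using its first bound if $d_B\le\eps$ and its second otherwise. We conclude that $|\Gamma_B-\alpha^2|\lesssim\eps$.
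\end{proof}

\section{Conclusion}

With Gaussian noise of known variance and a deterministic path of $r$-variation at most one, Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:split} determine the minimax error of periodogram estimators, up to logarithms, as
\[
N^{-\min\{1/4,\ (2-r)/(2r)\}}.
\]
This holds for $2/3\le r<2$ with constant volatility, and for $2/3\le r\le1$ with bounded deterministic volatility. Since $\beta(r)<\min(1/2,1-r/2)$ for every $r\in(0,2)$, Theorem \ref{thm:upper}(c) shows that discarding the signs always costs a power of $n$. No processing of the squared coefficients can therefore carry the nearly optimal rates of \cite{Okamoto} over to these jump classes.

For $r<2/3$, the exponents of $N$ in our two bounds differ by at most $r^2/(4+2r)$, and never by more than $1/20$. We do not know the true exponent there. We also do not know whether the rate of Theorem \ref{thm:split} holds for time-varying volatility, for which only Theorem \ref{thm:upper}(a) is available when $r>1$. Finally, our estimators search over very large nets, and we have not addressed their computation.

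\end{document}
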